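\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\bm}{\boldsymbol}
\def\A{{\bf A}}
\def\D{{\bf D}}
\def\I{{\bf I}}
\def\R{{\bf R}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\Z{{\bf Z}}
\def\bd{{\bf d}}
\def\bg{{\bf g}}
\def\bu{{\bf u}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bmu{{\bm\mu}}
\def\bxi{{\bm\xi}}
\def\bms{{\bm\Sigma}}
\def\BL{{\bm\Lambda}}
\def\BG{{\bm\Gamma}}
\def\BO{{\bm\Omega}}
\def\cd{\overset{\mathcal{L}}{\longrightarrow}}
\def\pf{\noindent{\bf Proof.}\ }
\def\qed{\hfill$\Box$\medskip}

\title{\bf A Note on the Limit Theorem for a High Dimensional Two Sample Mean Test}
\author{Claude}
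\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the asymptotic normality of the two-sample statistic of Feng and Sun (2015), in a corrected form. Two examples show that their theorem is false as printed: it lacks a condition on very small sample variances, and one exponent in the condition on the mean difference must be changed. The added condition holds, for instance, when the standardized coordinates have uniformly bounded densities. With these two repairs we obtain the full conclusion, for arbitrary dimension and with four moments in place of eight.
\end{abstract}

\section{Introduction}
Consider two independent random samples $\{\X_{i1},\ldots,\X_{in_i}\}$, $i=1,2$, from $p$-variate populations with means $\bmu_i$ and unknown covariance matrices $\bms_i$, and let $n=n_1+n_2$. The high-dimensional Behrens--Fisher problem is to test
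\begin{align}
H_0:\bmu_1=\bmu_2\quad\mbox{against}\quad H_1:\bmu_1\neq\bmu_2
\end{align}
when $p$ may far exceed $n$. The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) rest on the Euclidean distance between the means, so they depend on the units of the coordinates. Srivastava and Du (2008), Srivastava, Katayama and Kano (2013) and Feng et al.\ (2015) standardize each coordinate, at the price of a polynomial bound on $p$. Park and Ayyala (2013) used leave-out sample variances. Feng and Sun (2015) then constructed a leave-out statistic that is also shift invariant, and their Theorem 1 asserts its asymptotic normality with no relation between $p$ and $n$.

Their proof is the only one we know. It takes the limit law of the leading term from the martingale analysis of Chen and Qin (2010), and five remainder estimates from two theorems of Park and Ayyala (2013) and their proofs. The remainder is the difficult part. A sample variance has a relative error of order $n^{-1/2}$, whereas a term-by-term bound would need an error of order $o(n^{-1})$. One has to find cancellation among the terms, uniformly in $p$.

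We obtain this cancellation from a single inequality for commuting projections, (\ref{swap}) below. It handles all the remainder terms together, and reduces them to the effect of at most two observations on one univariate variance estimate. The projections are those of Hoeffding (1948) and Efron and Stein (1981). Our use of them is a version for pairs of the covariance bound familiar from the stability analysis of leave-one-out estimates (Devroye and Wagner 1979, Feldman and Vondr\'ak 2018). We keep the leading term of Feng and Sun and treat it by Lindeberg's replacement method (see Chatterjee 2006). Wang and Xu (2022) applied that method to the Chen--Qin statistic under an equivalent fourth moment condition, and we include a short version of the argument. The only limit theorem for sums that we quote is Lyapunov's.

We do not prove the theorem exactly as printed, because in that form it is false. Its hypotheses allow the denominators of the statistic to vanish, and the conclusion can fail under $H_0$ even when the statistic has finite variance. We therefore add a condition, (C4), on the one-dimensional marginals. We also correct an apparent misprint in their Condition (C3), which matters only under alternatives. Neither repair can be omitted.

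Section 2 states the results, and Section 3 gives the two counterexamples. The proof of the main theorem is in Appendix A. Appendix B proves two supplements concerning (C4), which that proof does not use.

\section{Our result}
Let $\omega=(i,j,s,t)$ run over all choices of $i\ne j$ from the first sample and $s\ne t$ from the second, and write $\ave_\omega$ for the average over these choices. With $\gamma=n_1/n_2$, the statistic of Feng and Sun (2015) is
\[
T_n=\sum_{k=1}^p\ave_\omega\frac{(X_{1ik}-X_{2sk})(X_{1jk}-X_{2tk})}{\hat\sigma^2_{1k(i,j)}+\gamma\hat\sigma^2_{2k(s,t)}}.
\]
Here $\hat\sigma^2_{1k(i,j)}$ and $\hat\sigma^2_{2k(s,t)}$ are the unbiased sample variances of coordinate $k$ with the indicated observations removed. Let $\sigma_{1k}^2,\sigma_{2k}^2$ be the population variances, and put
\begin{gather*}
\BL=\diag\{(\sigma_{1k}^2+\gamma\sigma_{2k}^2)^{-1/2}\}_{k\le p},\qquad
v_{\omega k}=\frac{\hat\sigma^2_{1k(i,j)}+\gamma\hat\sigma^2_{2k(s,t)}}{\sigma_{1k}^2+\gamma\sigma_{2k}^2},\qquad \bd=\BL(\bmu_1-\bmu_2),\\
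\A_i=\BL\bms_i\BL,\qquad \rho_n=\tr\{(\A_1+\A_2)^2\},\qquad
\BO=\frac{\A_1}{n_1}+\frac{\A_2}{n_2},\qquad\sigma_n^2=2\tr(\BO^2).
\end{gather*}
The variable $v_{\omega k}$ has mean one, and its law does not depend on $\omega$.

Feng and Sun work in the model
\begin{align}\label{model}
\X_{ij}=\BG_i\z_{ij}+\bmu_i,\qquad \BG_i\BG_i^T=\bms_i,
\end{align}
where $\BG_i$ is $p\times m$ with $m\ge p$. The entries of $\z_{ij}$ have mean $0$, variance $1$, fourth moment $3+\Delta$ and eighth moment $m_8$, for constants $\Delta>0$ and $m_8<\infty$. Their mixed moments of total degree at most eight factorize as for independent variables. Expanding the fourth power gives $E(\bu^T\z_{ij})^4=3\|\bu\|^4+\Delta\sum_lu_l^4$. Hence, with $K=3+\Delta$,
\begin{align}\label{four}
E\{\bu^T(\X_{ij}-\bmu_i)\}^4\le K(\bu^T\bms_i\bu)^2\qquad\mbox{for all }\bu\in\mathbb R^p,\ i=1,2.
\end{align}
This is all we use from the model. The other conditions, as $n,p\to\infty$, are these.
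\begin{itemize}
\item[(C1)] $n_1/n\to\kappa\in(0,1)$.
\item[(C2)] $\tr(\A_i\A_j\A_l\A_h)=o(\rho_n^2)$ for $i,j,l,h\in\{1,2\}$.
\item[(C3)] $\bd^T\A_i\bd=o(\rho_n/n)$ for $i=1,2$, and $\|\bd\|^4=o(\rho_n/n)$.
\item[(C4)] $\tau_n^2:=\max_kE\{v_{\omega k}^{-2}I(v_{\omega k}<1/2)\}=o(n^{-2})$, where $1/0=\infty$.
\end{itemize}
Conditions (C1)--(C3) are those of Feng and Sun, except that the last part of (C3) is printed there with $(\bmu_1-\bmu_2)^T\BL(\bmu_1-\bmu_2)$ in place of $\|\bd\|^2=(\bmu_1-\bmu_2)^T\BL^2(\bmu_1-\bmu_2)$. The printed form can always be met by a change of units, which leaves $T_n$ unchanged. It implies ours when the numbers $\sigma_{1k}^2+\gamma\sigma_{2k}^2$ are bounded away from zero, and both forms hold under $H_0$.

\begin{thm}
Assume model (\ref{model}), or only (\ref{four}) with a fixed $K\ge3$. If (C1)--(C4) hold, then $E(T_n)=\|\bd\|^2+o(\sigma_n)$, $\var(T_n)=\sigma_n^2\{1+o(1)\}$, and
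\[
\frac{T_n-E(T_n)}{\sqrt{\var(T_n)}}\cd N(0,1).
\]
\end{thm}

Condition (C4) restricts neither the dimension nor the dependence among coordinates, and it is easy to verify. For a fixed integer $\ell\ge2$, define $\zeta_k$ like $v_{\omega k}$, but with the sample variances of the first $\ell$ observations of each sample.

\begin{prop}
Assume (\ref{four}) and (C1). Then (C4) holds if $\log\max_kE(\zeta_k^{-\eta})=o(n)$ for some fixed $\ell\ge2$ and $\eta>0$. In particular, it holds if the variables $X_{i1k}/\sigma_{ik}$ have densities bounded by a common constant.
\end{prop}

This covers the normal and Gamma moving averages simulated by Feng and Sun. It also shows that, if the pairs of centered marginal laws come from a fixed finite list, then (C4) holds once the reciprocal denominators are integrable for some sample size. Their calculation of $E(T_n)$ already presupposes such integrability.

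For subexponential dimension, (C4) can be dropped if we center and scale by the asymptotic moments.

\begin{thm}
Assume (\ref{four}), (C1)--(C3) and $\log p=o(n)$. Then $T_n$ is well defined with probability tending to one, and $(T_n-\|\bd\|^2)/\sigma_n\cd N(0,1)$.
\end{thm}

\section{Examples}
Both examples satisfy every printed hypothesis of Feng and Sun (2015). In both, $n_1=n_2=N\ge35$, $p\ge N$ and $\A_1=\A_2=\I_p/2$, so that $\rho_n=p$ and (C1) and (C2) hold. Let $f$ be the Laplace density with mean $0$ and variance $1$, for which $\Delta=3$. We use the fact, from (\ref{inv}) and (\ref{dens}) below, that $E(v_{\omega k}^{-4})<\infty$ when the marginal densities are bounded and at least $32$ observations of each sample are retained.

\medskip\noindent{\bf Example 1: (C4) cannot be omitted.}
Take $\bmu_1=\bmu_2$, $p=N$ and $\BG_1=\BG_2=(\I_p,\ \epsilon\I_p)$. Let $\z_{ij}$ have $2p$ independent entries. The last $p$ have density $f$. The first $p$ follow the five-point Gauss quadrature law of $f$, which has the same moments as $f$ up to order nine. Thus (\ref{model}) holds.

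If $\epsilon=0$, the denominators vanish with positive probability. If $\epsilon>0$, the marginal densities are bounded, and $T_n$ is a sum of $p$ independent terms with mean zero and finite variance. Fix $N$ and two distinct atoms $x_1,x_2$. With positive probability, $z_{ij1}=x_i$ for all $i$ and $j$. On this event, as $\epsilon\to0$, the numerators for $k=1$ tend to $(x_1-x_2)^2$ and the denominators tend to zero. So $\var(T_n)\to\infty$ by Fatou's lemma, and we can choose $\epsilon=\epsilon_N>0$ with $1\le\var(T_n)<\infty$. But $\sigma_n^2=2/N$, so Theorem 2 gives $T_n\to0$ in probability. Hence $\{T_n-E(T_n)\}/\sqrt{\var(T_n)}\to0$ in probability.

\medskip\noindent{\bf Example 2: the printed (C3) is insufficient, even with (C4).}
Take $\BG_i=p^{-1}\I_p$ and $\bmu_1-\bmu_2=(pN)^{-1}(1,\ldots,1)^T$. Then $\bd^T\A_i\bd=p/(4N^2)$ and $(\bmu_1-\bmu_2)^T\BL(\bmu_1-\bmu_2)=2^{-1/2}N^{-2}$, so the printed (C3) holds.

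Let $G(x)$ be the mean of $1/v_{\omega k}$ when one retained entry $z_{1lk}$ equals $x$ and the others are independent with density $f$. Up to a constant factor, $v_{\omega k}$ is at least the corresponding quantity with that observation removed. So $G$ is positive and bounded, and $G(x)\to0$ as $|x|\to\infty$ by dominated convergence. In particular $G$ is not a polynomial. By the Hahn--Banach theorem in $L^1(f)$, there is a function $h$ with
\[
|h|\le1,\qquad\int x^rh(x)f(x)\,dx=0\quad(0\le r\le8),\qquad\int Ghf\ne0.
\]
Mark each observation independently with probability $N^{-2}$. Given the marks, let the entries of $\z_{ij}$ be independent, with density $(1+h)f$ if it is marked and $f$ otherwise. These densities share their first eight moments, so (\ref{model}) holds. Proposition 1 gives (C4).

Given the marks, $T_n$ is a sum of $p$ independent and identically distributed square integrable terms, whose law does not depend on $p$. Let $g$ be their conditional mean. It is not constant, since marking just one observation of the first sample changes it by $\frac{N-2}{2N^3}\int Ghf$. For fixed $N$, $T_n/p\to g$ in $L^2$ as $p\to\infty$. We may therefore choose $p=p_N\ge N$ so that the standardized $T_n$ is within $1/N$ of $\{g-E(g)\}/\sqrt{\var(g)}$ in $L^2$. The latter is constant on the event that nothing is marked, whose probability $(1-N^{-2})^{2N}$ tends to one. Hence the standardized $T_n$ does not converge to $N(0,1)$.

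\appendix
\section*{Appendix A: Proof of Theorem 1}
We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $C,c$ do not depend on $n,p,k$, and $n$ is large. Since $\tr(\A_i\A_j)\ge0$, we have $\|\A_i\|_F^2\le\rho_n$, and (C1) gives $c\rho_n/n^2\le\sigma_n^2\le C\rho_n/n^2$.

Label the pooled observations $a=1,\ldots,n$, so that $\omega=(i,j,s,t)$ consists of four distinct labels, and put $\Y_a=\BL(\X_a-E\X_a)$. Define
\[
\phi(x)=1/x\quad(x\ge1/2),\qquad\phi(x)=4-4x\quad(x<1/2).
\]
Then $|\phi'|\le4$, $\phi'$ is $16$-Lipschitz, and $0\le1/x-\phi(x)\le x^{-1}I(x<1/2)$ for $x>0$. Set
\begin{gather*}
\x_\omega=\Y_i-\Y_s+\bd,\qquad\y_\omega=\Y_j-\Y_t+\bd,\\
\W_\omega=\diag\{\phi(v_{\omega k})-1\}_{k\le p},\qquad\R_\omega=\diag\{1/v_{\omega k}-\phi(v_{\omega k})\}_{k\le p}.
\end{gather*}
The statistic splits as
\[
T_n=\ave_\omega\x_\omega^T\y_\omega+\ave_\omega\x_\omega^T\W_\omega\y_\omega+\ave_\omega\x_\omega^T\R_\omega\y_\omega=:T_{n1}+T_{n2}+T_{n3}.
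\]

We begin with $T_{n1}$. Let $\bxi_a=\Y_a/n_1$ in the first sample and $\bxi_a=-\Y_a/n_2$ in the second, and let $U_n=\sum_{a\ne b}\bxi_a^T\bxi_b$, which has mean zero.

\begin{lemma}
Under (\ref{four}) and (C1)--(C3),
\[
\|U_n\|_2/\sigma_n\to1,\qquad\big\|T_{n1}-\|\bd\|^2-U_n\big\|_2=o(\sigma_n),\qquad U_n/\sigma_n\cd N(0,1).
\]
\end{lemma}
\pf The matrices $\V_a=\var(\bxi_a)$ sum to $\BO$ and satisfy $\V_a\preceq C\BO/n$. Hence $\tr(\V_a\BO)$ and $\sum_a\tr(\V_a^2)$ are at most $C\sigma_n^2/n$. The products $\bxi_a^T\bxi_b$, $a<b$, are orthogonal, so $E(U_n^2)=\sigma_n^2-2\sum_a\tr(\V_a^2)$. This gives the first claim. Next,
\[
T_{n1}-\|\bd\|^2-U_n=2\bd^T\sum_a\bxi_a+\sum_{a\ne b}e_{ab}\bxi_a^T\bxi_b,
\]
where $e_{ab}=1/(n_i-1)$ if $a$ and $b$ both lie in sample $i$, and $e_{ab}=0$ otherwise. The first term has second moment $4\bd^T\BO\bd=o(\sigma_n^2)$ by (C3), and the other has second moment $O(\sigma_n^2/n^2)$. This gives the second claim.

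For the third, replace the $\bxi_a$ one at a time by independent vectors $\bg_a\sim N(0,\V_a)$. At step $a$, the form depends on $\bxi_a$ only through the term $2\bxi_a^T\Z$, where $\Z$ is the sum of the other $n-1$ current vectors. The inequality $E(x^4)\le K\{E(x^2)\}^2$ holds for centered normal variables. As $K\ge3$, expanding the fourth power shows that it passes to sums of independent centered variables. It therefore holds for every linear form in $\Z$. Writing $\V_a=\sum_l\bu_l\bu_l^T$ and conditioning first on $\Z$, we get
\[
\|\bxi_a^T\Z\|_4^2\le\sqrt K\,\|\Z^T\V_a\Z\|_2\le\sqrt K\sum_l\|\bu_l^T\Z\|_4^2\le K\tr(\V_a\BO)\le C\sigma_n^2/n,
\]
and likewise for $\bg_a^T\Z$. Given the other vectors, $\bxi_a^T\Z$ and $\bg_a^T\Z$ have the same first two moments. By Taylor's formula, each step changes $E\exp({\rm i}\theta U_n/\sigma_n)$ by at most $C|\theta|^3n^{-3/2}$. So it suffices to treat
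\[
\sum_{a\ne b}\bg_a^T\bg_b=\Big\{\Big\|\sum_a\bg_a\Big\|^2-\tr(\BO)\Big\}-\sum_a\{\|\bg_a\|^2-\tr(\V_a)\}.
\]
The last sum has variance $2\sum_a\tr(\V_a^2)=o(\sigma_n^2)$. The first term has the law of $\sum_k\lambda_k(\chi_k-1)$, where the $\lambda_k$ are the eigenvalues of $\BO$ and the $\chi_k$ are independent $\chi^2_1$ variables. Its variance is $\sigma_n^2$, and $\sum_k\lambda_k^4=\tr(\BO^4)=o(\sigma_n^4)$ by (C2). Lyapunov's theorem applies.\qed

We turn to the remainders. Let $E_a$ denote integration over $\Y_a$ alone. For a set $B$ of labels put $Q_B=\prod_{a\in B}(1-E_a)$, with $Q_\emptyset$ the identity. The $Q_B$ are commuting orthogonal projections in $L^2$. Moreover, $Q_B$ annihilates every variable that is free of $\Y_a$ for some $a\in B$.

\begin{lemma}
Under (\ref{four}) and (C1), if $B$ is disjoint from $\omega$ and $|B|\le2$, then
\[
\|Q_B\{\phi(v_{\omega k})-1\}\|_2^2\le Cn^{-|B|-1}.
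\]
\end{lemma}
\pf Write $v=v_{\omega k}$ and $u_a=Y_{ak}$. Then $E(u_a^2)\le\max(1,1/\gamma)$, so $E(u_a^4)\le C$. The sample variance of $N$ numbers is $N^{-1}\sum u_a^2-\{N(N-1)\}^{-1}\sum_{a\ne b}u_au_b$. Thus $v=\sum_{a,b}c_{ab}u_au_b$, with $|c_{aa}|\le C/n$ and $c_{ab}=c_{ba}=O(n^{-2})$ for $a\ne b$. Every monomial below has degree at most two in each variable, and so has $L^2$ norm at most $C$.

If $B=\emptyset$, the orthogonality of the variables $u_a^2-E(u_a^2)$ and $u_au_b$, $a<b$, gives $\|\phi(v)-1\|_2\le4\|v-1\|_2\le Cn^{-1/2}$.

If $B=\{a\}$, let $\alpha$ collect the terms of $v$ that contain $u_a$. Their absolute coefficients sum to $O(1/n)$, so $\|Q_B\phi(v)\|_2\le\|\phi(v)-\phi(v-\alpha)\|_2\le4\|\alpha\|_2\le C/n$.

If $B=\{a,b\}$, write $v=v_0+\alpha+\beta+2c_{ab}u_au_b$, where $v_0$, $\alpha$ and $\beta$ collect the terms containing neither of $u_a,u_b$, only the first, and only the second. The absolute coefficients of $\alpha\beta$ sum to $O(n^{-2})$. Hence
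\begin{align*}
\|Q_B\phi(v)\|_2&\le\|\phi(v)-\phi(v_0+\alpha)-\phi(v_0+\beta)+\phi(v_0)\|_2\\
&\le8|c_{ab}|\,\|u_au_b\|_2+16\|\alpha\beta\|_2\le Cn^{-2},
\end{align*}
which is more than we need.\qed

\begin{lemma}
Under (\ref{four}) and (C1),
\[
E(T_{n2}^2)\le C\big(n^{-3}\rho_n+n^{-2}\rho_n^{1/2}\|\bd\|^2+n^{-1}\|\bd\|^4\big).
\]
If $\tau_n<\infty$, then also $\|T_{n3}\|_2\le\tau_n(\rho_n^{1/2}+\|\bd\|^2)$.
\end{lemma}
\pf If $\x$, $\y$ and $\D=\diag(D_1,\ldots,D_p)$ are independent and square integrable, the Cauchy--Schwarz inequality gives
\begin{align}\label{diag}
E(\x^T\D\y)^2&=\sum_{k,l}E(D_kD_l)E(x_kx_l)E(y_ky_l)\notag\\
&\le\max_kE(D_k^2)\,\|E\x\x^T\|_F\,\|E\y\y^T\|_F.
\end{align}
Since $E\x_\omega\x_\omega^T=E\y_\omega\y_\omega^T=\A_1+\A_2+\bd\bd^T$, the bound on $T_{n3}$ follows from (\ref{diag}) and the triangle inequality.

Multiplying out, $T_{n2}$ is a sum of nine terms $\pm\ave_\omega h_\omega$, where
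\[
h_\omega=\x^T\W_\omega\y,\qquad\x\in\{\Y_i,\Y_s,\bd\},\qquad\y\in\{\Y_j,\Y_t,\bd\}.
\]
Fix one of them. Let $S=S(\omega)$ be the set of labels of the observations among $\x,\y$, and let $r=|S|\in\{0,1,2\}$. These observations are centered and do not enter $\W_\omega$, so $Q_Sh_\omega=h_\omega$. For a second quadruple $\omega'$, with $S'=S(\omega')$, we may exchange the two projections:
\[
E(h_\omega h_{\omega'})=E(Q_Sh_\omega\cdot Q_{S'}h_{\omega'})=E(Q_{S'}h_\omega\cdot Q_Sh_{\omega'})\le\tfrac12\|Q_{S'}h_\omega\|_2^2+\tfrac12\|Q_Sh_{\omega'}\|_2^2.
\]
Averaging over $\omega$ and $\omega'$ yields
\begin{align}\label{swap}
\Big\|\ave_\omega h_\omega\Big\|_2^2\le\ave_{\omega,\omega'}\|Q_{S'}h_\omega\|_2^2.
\end{align}
Let $q=|S'\cap\omega|$ and $B=S'\setminus\omega$, so that $|B|=r-q$. Then $Q_Bh_\omega=\x^T(Q_B\W_\omega)\y$, and the three factors are still independent. By (\ref{diag}) and Lemma 2,
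\[
\|Q_{S'}h_\omega\|_2^2\le\|Q_Bh_\omega\|_2^2\le Cn^{q-r-1}\|E\x\x^T\|_F\,\|E\y\y^T\|_F.
\]
For fixed $\omega$, the proportion of quadruples $\omega'$ with a given $q$ is at most $Cn^{-q}$. So the right side of (\ref{swap}) is at most $Cn^{-r-1}\|E\x\x^T\|_F\|E\y\y^T\|_F$. Each Frobenius norm is at most $\rho_n^{1/2}$ for an observation and equals $\|\bd\|^2$ for $\bd$. The cases $r=2,1,0$ give the three terms of the bound.\qed

By (C3) we have $\|\bd\|^4=o(\rho_n/n)$. Lemma 3 then gives $\|T_{n2}\|_2=o(\sigma_n)$ and, with (C4), $\|T_{n3}\|_2=o(\sigma_n)$. Together with Lemma 1,
\[
\big\|T_n-\|\bd\|^2-U_n\big\|_2=o(\sigma_n).
\]
Since $E(U_n)=0$ and $\|U_n\|_2/\sigma_n\to1$, the formulas for $E(T_n)$ and $\var(T_n)$ follow. The limit law follows from that of $U_n$ by Slutsky's lemma.\qed

\section*{Appendix B: Proofs of Proposition 1 and Theorem 2}
We use the block averaging of Hoeffding (1963). Let $M=\lfloor\{\min(n_1,n_2)-2\}/\ell\rfloor$. Order the retained observations of each sample, and take from each the first $M$ consecutive blocks of length $\ell$. The $M$ pairs of blocks give independent copies of $\zeta_k$; call their mean $\bar\zeta$. A sample variance is the average of $(u_a-u_b)^2/2$ over all pairs, so $v_{\omega k}$ is the average of $\bar\zeta$ over all orderings. By Jensen's inequality, $E\psi(v_{\omega k})\le E\psi(\bar\zeta)$ for convex $\psi\ge0$.

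We have $E(\zeta_k)=1$ and, by (\ref{four}), $E(\zeta_k^2)\le C_0$ for a constant $C_0$. For $\theta=1/(2C_0)$ this gives $E(e^{-\theta\zeta_k})\le1-\theta+C_0\theta^2/2\le e^{-3\theta/4}$. Taking $\psi(x)=e^{-\theta Mx}$, we obtain
\begin{align}\label{tail}
P(v_{\omega k}<1/2)\le e^{\theta M/2}e^{-3\theta M/4}\le e^{-cn}.
\end{align}
Thus, outside an event of probability at most $pn^4e^{-cn}$, all the $v_{\omega k}$ are at least $1/2$ and $T_n=T_{n1}+T_{n2}$. Our treatment of these two terms did not use (C4), so Theorem 2 follows.

Now take $\psi(x)=x^{-4}$. If $M\ge4/\eta$, the inequality of arithmetic and geometric means and the monotonicity of $L^r$ norms give
\begin{align}\label{inv}
E(v_{\omega k}^{-4})\le E(\bar\zeta^{-4})\le\{E(\zeta_k^{-4/M})\}^M\le\{E(\zeta_k^{-\eta})\}^{4/\eta}.
\end{align}
By (\ref{tail}) and the Cauchy--Schwarz inequality, $\tau_n^2\le e^{-cn/2}\max_k\{E(\zeta_k^{-\eta})\}^{2/\eta}$. This proves the first part of Proposition 1.

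Finally, suppose that the standardized densities are bounded by $L$, and take $\ell=2$. One of $\sigma_{1k}^2$ and $\gamma\sigma_{2k}^2$ is at least half of their sum. Hence $\zeta_k\ge(u-u')^2/4$, where $u,u'$ are the standardized $k$th coordinates of the first two observations of that sample. The density of $u-u'$ is at most $L$, so
\begin{align}\label{dens}
E(\zeta_k^{-1/4})\le\sqrt2\,E|u-u'|^{-1/2}\le\sqrt2\,(1+4L),
\end{align}
and the first part applies with $\eta=1/4$.\qed

\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Bai, Z. and Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem, Statistica Sinica, 6, 311--329.
\item Chatterjee, S. 2006. A generalization of the Lindeberg principle, The Annals of Probability, 34, 2061--2076.
\item Chen, S. X. and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing, The Annals of Statistics, 38, 808--835.
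\item Devroye, L. and Wagner, T. 1979. Distribution-free inequalities for the deleted and holdout error estimates, IEEE Transactions on Information Theory, 25, 202--207.
\item Efron, B. and Stein, C. 1981. The jackknife estimate of variance, The Annals of Statistics, 9, 586--596.
\item Feldman, V. and Vondr\'ak, J. 2018. Generalization bounds for uniformly stable algorithms, arXiv:1812.09859.
\item Feng, L. and Sun, F. 2015. A note on high dimensional two sample mean test, arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. 2015. Two-sample Behrens--Fisher problem for high-dimensional data, Statistica Sinica, 25, 1297--1312.
\item Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution, The Annals of Mathematical Statistics, 19, 293--325.
\item Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association, 58, 13--30.
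\item Park, J. and Ayyala, D. N. 2013. A test for the mean vector in large dimension and small samples, Journal of Statistical Planning and Inference, 143, 929--943.
\item Srivastava, M. S. and Du, M. 2008. A test for the mean vector with fewer observations than the dimension, Journal of Multivariate Analysis, 99, 386--402.
\item Srivastava, M. S., Katayama, S. and Kano, Y. 2013. A two sample test in high dimensional data, Journal of Multivariate Analysis, 114, 349--358.
\item Wang, R. and Xu, W. 2022. An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances, arXiv:2108.01860.
\end{description}

\end{document}
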